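# Wasserstein Ball Center on Arbitrary Networks: Almost Linear Time and Applications to Flows with Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Ball Center (WBC) of $N$ distributions minimizes the largest Wasserstein distance to them. With fixed support, it consists of $N$ minimum cost flow problems tied together by shared variables. Each flow problem alone takes almost linear time, but the standard decomposition re-solves every flow about once per shared variable. We show that the price of the coupling can be made additive. Consider arbitrary networks with $E$ arcs in total, whose demands depend on $k$ variables through $s$ nonzero coefficients. We minimize the largest flow cost, to any inverse polynomial accuracy, in deterministic time $(E+ks)^{1+o(1)}+\tilde O(k^3)$. For a center on $m$ points and inputs on $M\ge m$ points, this is $(NMm)^{1+o(1)}+\tilde O(m^3)$, which is almost linear in the size of the linear program (LP) once $NM\ge m^2$. The theorem also solves every LP that is a network problem apart from $k$ columns. In particular, minimum cost flow remains solvable in almost linear time when $E^{1/3}$ arbitrary linear constraints are imposed on $E^{1/3}$ of its arcs.

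## 1. Introduction

Many learning tasks ask for one distribution that summarizes several others. Given measures $\mu_1,\dots,\mu_N$ and weights $\omega_t\ge 0$, the **Wasserstein barycenter** (WB) of Agueh & Carlier (2011) solves

$$\min_\mu \sum_{t=1}^N\omega_tW_p^p(\mu,\mu_t).\tag{1}$$

An average can leave a minority poorly represented. For this reason Wang et al. (2025) introduced the **Wasserstein Ball Center** (WBC),

$$\min_\mu\max_{1\le t\le N}W_p(\mu,\mu_t).\tag{2}$$

They fix a support of $m$ points for $\mu$ and write (2) as an LP. When $\mu_t$ has $m_t$ atoms, they perform one iteration of an interior point method (IPM) in $O(m^2\sum_tm_t+Nm^3+N^2m^2+N^3)$ operations.

The LP has only $O(m\sum_tm_t)$ nonzero entries. Moreover, a *given* center can be evaluated in time almost linear in this size, by $N$ minimum cost flow computations. Is finding the center much harder than evaluating it? A cutting plane method needs $\tilde O(m)$ evaluations. The same multiplicative loss appears whenever a few side variables or side constraints are attached to a large network.

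### 1.1. Our Main Contributions

Our main result, Theorem 3.1, replaces this factor by an additive term. The bound for coupled flows goes from

$$kE^{1+o(1)}+\tilde O(ks+k^3)\qquad\text{to}\qquad (E+ks)^{1+o(1)}+\tilde O(k^3).$$

The networks may have any topology and density. The table shows the consequence for WBC when $m_t=M\ge m$ and the accuracy is inverse polynomial.

| Method | Time |
|---|---|
| Wang et al. (2025), **one iteration** | $O(NMm^2+N^2m^2+N^3)$ |
| General LP solver (Lee & Sidford, 2015) | $\tilde O((NM)^{2.5})$ |
| Cutting planes (Jiang et al., 2020) with a flow oracle (Chen et al., 2022) | $(NMm^2)^{1+o(1)}$ |
| **This paper, in total** | $(NMm)^{1+o(1)}+\tilde O(m^3)$ |

The same bound holds for WB. Section 4 also treats graph metrics, where the time can be far below the size of the LP, and general LPs with few non-network columns.

The algorithm never evaluates the points proposed by the cutting plane method. It keeps one feasible solution and slides it toward each proposal, relying on the following observation:

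*As long as no network can refute the proposal, every network has a way to follow the motion whose maintenance is paid for by a potential function. This potential has almost linear range over all proposals together.*

The main difficulty is that one unit of motion changes the demand at many vertices, while the potential may pay for only $O(1)$ operations. Section 3.3 resolves this.

Our result is theoretical. The subpolynomial factor is large, and we report no experiments.

### 1.2. Related works

**Wasserstein barycenter.** The fixed-support LP is not a minimum cost flow problem (Lin et al., 2020). Ge et al. (2019) designed the IPM for WB on which Wang et al. (2025) build. For $M=m$, Dvinskikh & Tiapkin (2021) reach error $\varepsilon$ for WB in time $\tilde O(Nm^2/\varepsilon)$, which is nearly linear only at low accuracy.

**Minimum cost flow.** Chen et al. (2022) obtained almost linear time by decreasing a barrier potential along minimum-ratio cycles. We use their form of descent and the data structures of Chen et al. (2024). A recent preprint (arXiv:2612.21496) reports near-linear time; used as an oracle, it would still leave the factor $k$. Fast algorithms beyond network matrices include those for generalized flow (Jiang et al., 2025) and multi-commodity flow (van den Brand & Zhang, 2023). Unrestricted coupling of just two flows is as hard as general LP (Ding et al., 2022).

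**Decomposition.** Separating shared variables from subproblems goes back to Benders (1962). Norton et al. (1992) gave strongly polynomial algorithms for a constant number of side variables or constraints. Searching between an incumbent and a proposed point appears in Ben-Ameur & Neto (2007) and Bubeck & Lee (2016). Here we use it to amortize the work *inside* the oracle.

## 2. Preliminaries

**Some notations.** We count arithmetic operations. The size of the instance is $n$, and $\tilde O$ hides powers of $\log n$. Let $\mathcal M(\boldsymbol w,\boldsymbol a)$ be the set of couplings of two probability vectors. Given weights $\boldsymbol a^{(t)}$ and cost matrices $D^{(t)}$, scaled to lie in $[0,1]^{m\times m_t}$, the fixed-support WBC problem is

$$\min_{\boldsymbol w}\ \max_{t\in[N]}\ \min_{\Pi\in\mathcal M(\boldsymbol w,\boldsymbol a^{(t)})}\langle D^{(t)},\Pi\rangle.\tag{3}$$

For a directed graph, $B$ is the incidence matrix, so $(Bx)_v$ is the outflow minus the inflow at $v$. A *demand* is a vertex vector that sums to zero on each component. Given arc lengths $\ell_e>0$, "dist" is the distance with directions ignored, and

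$$\|b\|:=\min\Big\{\sum_e\ell_e|\Delta_e| : B\Delta=b\Big\},$$

where $\Delta$ may have either sign. Equivalently, $\|b\|$ is the cost of transporting $b_+$ to $b_-$ under dist.

**Forests and path flows.** A *forest over the graph* is a forest $\mathcal F$ whose vertices are copies of graph vertices. Each edge of $\mathcal F$ is either a copy of an arc, or joins two copies of one vertex and has length zero. A *path flow* is a list of paths in $\mathcal F$ with real coefficients. It induces an arc vector $\Delta$. Its *length* $|\Delta|$ is the sum over its paths of the absolute coefficient times the path length, so $|\Delta|\ge\sum_e\ell_e|\Delta_e|$.

**Theorem 2.1** (Chen et al., 2024). *Fix a graph with at most $n$ arcs, lengths $\ell_e\in[n^{-O(1)},n^{O(1)}]$, gradients $|g_e|\le n^{O(1)}$, and a threshold $q\in[n^{-O(1)},1)$. An update replaces one pair $(\ell_e,g_e)$. There are $\gamma=n^{o(1)}$, independent of $q$, and a deterministic data structure that explicitly maintains a forest $\mathcal F$ over the graph such that:*

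*(a) Each arc has at most $\gamma$ copies. Each vertex has a list of at most $\gamma$ copies. Any two vertices $u,v$ in one component have listed copies joined in $\mathcal F$ by a path of length at most $\gamma\,\mathrm{dist}(u,v)$.*

*(b) A query either returns a path flow $\Delta$ with at most $\gamma$ paths, $B\Delta=0$ and $\langle g,\Delta\rangle\le-(q/\gamma)|\Delta|<0$, or certifies that every circulation satisfies $\langle g,\Delta\rangle\ge-q\sum_e\ell_e|\Delta_e|$.*

*Any $j$ updates and queries take time $(n+j)\gamma$, including all links and cuts in $\mathcal F$.*

Part (a) is their fully dynamic neighborhood cover, run at every power-of-two scale. Part (b) is their minimum-ratio cycle structure. We take $\mathcal F$ to be the disjoint union of these forests and a one-edge tree for each arc. Degrees are first made constant by expanding vertices into paths of negligible length.

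We store $\mathcal F$ in dynamic trees (Sleator & Tarjan, 1983; see also Chen et al., 2022). In amortized time $\tilde O(1)$ they can link, cut, sum along a path, add along a path, label a path, find the first label on a path, and report an edge whose accumulated change has reached its threshold.

We need two more tools. They are not new, and we prove the forms we use in the appendix.

**Lemma 2.2** (oblivious routing; Rozhoň et al., 2022). *Let $\mathcal H$ be a connected undirected graph with $j\le n^{O(1)}$ edges and lengths in $[n^{-O(1)},n^{O(1)}]$. There is a linear map $Q$ such that each $Q(\boldsymbol e_u-\boldsymbol e_v)$ is a unit flow from $u$ to $v$ of length $O(\log^3n)\,\mathrm{dist}_{\mathcal H}(u,v)$. Constructing $Q$, and applying $Q$ or $Q^\top$, take deterministic time $\tilde O(j)$.*

We enlarge $\gamma$ so that it exceeds both this ratio and $2$.

**Lemma 2.3** (cutting planes). *Let $0<\rho\le1/2$. A deterministic procedure proposes points $z_1,z_2,\ldots\in\mathbb R^k$, and after each $z_j$ it receives an arbitrary unit vector $a_j$. After $O(k\log(k/\rho))$ proposals, no point $y$ of the unit ball satisfies $\langle a_j,y-z_j\rangle\ge\rho$ for all $j$. The procedure takes time $O(k^3\log^2(k/\rho))$.*

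## 3. Our Optimization Framework for WBC

Section 3.1 states the general problem and the main theorem. Section 3.2 reduces the theorem to maintaining two invariants. Section 3.3 maintains them within the claimed time.

### 3.1. From Minmax to Coupled Flows

We are given $N$ strongly connected directed networks. Network $t$ has $E_t$ uncapacitated arcs, incidence matrix $B_t$, and arc costs $c_t\ge1$. Its demand is $d_t+A_ty$, where $y\in\mathbb R^k$ is shared, $A_t\ne0$, and $d_t$ and all columns of $A_t$ sum to zero. The vertices indexing nonzero rows of $A_t$ are its *terminals*. For a compact convex set $Y$, the problem is

$$\mathrm{OPT}=\min_{y\in Y}\max_{t\in[N]}f_t(y),\qquad f_t(y):=\min\{\langle c_t,x\rangle: B_tx=d_t+A_ty,\ x\ge0\}.\tag{CF}$$

Each $f_t$ is convex. Put $E=\sum_tE_t$, $s=\sum_t\mathrm{nnz}(A_t)$ and $n=E+s+k$. We assume the following.

- All entries of $c_t,d_t,A_t$ have magnitude at most $n^{O(1)}$.
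- $Y$ lies within distance $n^{O(1)}$ of the origin and contains a ball of radius $n^{-O(1)}$.
- We know a point of $Y$ and have a separation oracle for $Y$ of cost $\mathrm{SO}$.

**Theorem 3.1.** *Let $\varepsilon\ge n^{-O(1)}$. A deterministic algorithm finds $y\in Y$ and flows $x_t\ge0$ with $B_tx_t=d_t+A_ty$ and $\max_t\langle c_t,x_t\rangle\le\mathrm{OPT}+\varepsilon$, in time*

$$(E+ks)\,n^{o(1)}+\tilde O(k^3+k\cdot\mathrm{SO}).$$

*Remark* 3.2. A cutting plane method already spends $\tilde O(ks+k^3+k\cdot\mathrm{SO})$ on its own steps and on writing down the demands. Theorem 3.1 says that, up to $n^{o(1)}$, all of its flow computations together add only the cost of solving each network once.

### 3.2. Descent Guided by Cutting Planes

**The high level idea.** We keep a feasible solution of value at most $H$ and a lower bound $H-2r$ on OPT. We then test the midpoint $R=H-r$. When the cutting plane method proposes $z$, we move $y$ toward $z$ and let the flows follow. If some network finds the motion too expensive, its vertex potentials prove that $f_t(z)>R$, which gives a cut. If the motions add up to a small constant, the solution has improved.

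In a strongly connected network, any demand can be routed in linear time along an in-tree and an out-tree. This gives an initial solution. It also gives a number $1\le H_0\le n^{O(1)}$ that bounds the value of this solution and every $f_t$ on $Y$. We start with $H=H_0$ and lower bound $0$.

**Proposition 3.3.** *Suppose $r>\varepsilon/2$. Within the time bound of Theorem 3.1, one **stage** either finds a solution of value at most $H-r/250$, or certifies $\mathrm{OPT}\ge R-r/2$.*

In the second case we keep the old solution. In both cases the gap $2r$ shrinks by a constant factor. Hence $O(\log n)$ stages prove Theorem 3.1, and it remains to prove the proposition.

**Rounds.** A stage has a clock that runs from $0$ to $1/100$. Each proposal $z\in Y$ starts a *round*. If $y_0$ is the value of $y$ at that moment, then $y$ moves with velocity $z-y_0$ during the round, and so stays in $Y$. The flow of network $t$ must move with a velocity $\Delta$ satisfying

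$$B_t\Delta=b_t:=A_t(z-y_0).$$

**Epochs.** We now consider one network and drop the index $t$ from everything except $E_t$. Put one unit on each arc and route the imbalance back. This gives a circulation with entries in $[1,n^{O(1)}]$. Choose $\xi=n^{-O(1)}<1$ so that $\xi$ times this circulation costs at most $\varepsilon/10^4$. Let $X=2H_0$, and define

$$\beta(x)=\ln(X/x)+\xi/x,\qquad \beta_0=E_t\big(1+\ln(X/\xi)\big).$$

Each network divides the stage into its own *epochs*, independently of the rounds. An epoch that starts at cost $C_0$ has parameters

$$v=C_0-R,\qquad S=\max\{r,-v\},\qquad\tau=\frac{S}{5000\beta_0},\qquad P=\frac{S/2-v}{\tau}.$$

It begins by adding $\xi$ times the circulation above, so that $x\ge\xi$. It ends as soon as $\langle c,x\rangle\le C_0-S/25$, and then the next epoch begins. Thus every epoch has $v\le r$ and $|v|\le S\le H_0$. The potential of the epoch is

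$$\Phi(x)=\langle c,x\rangle/\tau+\sum_e\beta(x_e).$$

**The invariants.** Each arc stores a recent value $\bar x_e$ of its flow. Its length and gradient are

$$\ell_e=-\beta'(\bar x_e)=1/\bar x_e+\xi/\bar x_e^{\,2},\qquad g_e=c_e/\tau-\ell_e.$$

Within an epoch, $x$ changes only by moving continuously along path flows. Let $\Lambda$ be the total length moved, and $\lambda$ the clock time elapsed, since the epoch began. For a parameter $\zeta\le1/20$ with $1/\zeta=n^{o(1)}$, we will maintain

$$\ell_e|x_e-\bar x_e|\le\zeta\quad\text{for all }e,\tag{4}$$

$$\Phi(x)\le\Phi_{\rm start}+P\lambda-3\zeta\Lambda.\tag{5}$$

Since $\ell_e\ge1/\bar x_e$, inequality (4) gives $|x_e-\bar x_e|\le\zeta\bar x_e$. Therefore $x>0$ and

$$|\partial_e\Phi(x)-g_e|=|\beta'(x_e)-\beta'(\bar x_e)|\le3\zeta\ell_e.\tag{6}$$

Call a vertex vector $\pi$ *valid* if $|g_e-(B^\top\pi)_e|\le\ell_e$ for every arc.

**Lemma 3.4.** *Suppose (4) and (5) have held so far.*

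*(i) During an epoch, $n^{-O(1)}\le x_e<X$ and $\Lambda\le E_tn^{o(1)}$. A network has $O(\log n)$ epochs in a stage.*

*(ii) If the clock reaches $1/100$, then $\langle c,x\rangle\le H-r/250$.*

*(iii) During an epoch, let $\pi$ be valid with $\langle\pi,b\rangle\ge P-2$. Then every $y'$ with $f(y')\le R$ satisfies $\langle A^\top\pi,y'-z\rangle<0$.*

*Proof.* The initial circulation costs at most $S/5000$, and afterwards $\sum_e\beta(x_e)\le\beta_0$. Multiplying (5) by $\tau$ gives

$$\langle c,x\rangle+\tau\sum_e\beta(x_e)+3\zeta\tau\Lambda\ \le\ C_0+\frac S{2500}+\Big(\frac S2-v\Big)\lambda\ \le\ C_0+\frac S{50}.\tag{7}$$

(i) As long as $x\le X$, every $\beta(x_e)$ is nonnegative, so $x_e\le\langle c,x\rangle\le1.02H_0<X$. By continuity, $x<X$ throughout. Until the epoch ends we have $\langle c,x\rangle>C_0-S/25$, so

$$\sum_e\beta(x_e)+3\zeta\Lambda\le0.06\,S/\tau=300\beta_0.\tag{8}$$

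This bounds $\Lambda$ and each $\xi/x_e$. Each finished epoch lowers $v$ by at least $\max\{r,-v\}/25$, and $-H_0\le v\le r$. This bounds the number of epochs.

(ii) If there was only one epoch, then $\lambda=1/100$, and (7) gives $\langle c,x\rangle-R\le0.99v+0.0054S$. Otherwise the last epoch has $v\le0.96r$, and (7) gives $\langle c,x\rangle-R\le v+0.02S$. If $S=r$, both bounds are at most $0.996r$. If $S=-v$, both are negative.

(iii) Validity means that $0\le c_e/\tau-(B^\top\pi)_e\le2\ell_e$. Hence $\varphi(y'):=\tau\langle\pi,d+Ay'\rangle$ satisfies $\varphi\le f$ everywhere. At the current point $y$, (6) and (8) give

$$\langle c,x\rangle-\varphi(y)\le2\tau\sum_e\ell_ex_e\le3\tau\sum_e(1+\xi/x_e)\le0.19S.$$

So $\varphi(y)\ge R+v-0.23S$. Write $y=y_0+\sigma(z-y_0)$ with $0\le\sigma\le1/100$. Since $|\tau(P-2)|\le1.5S$,

$$\varphi(z)-\varphi(y)=(1-\sigma)\tau\langle\pi,b\rangle\ge\tau(P-2)-0.015S\ge0.48S-v.$$

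Thus $\varphi(z)>R\ge f(y')\ge\varphi(y')$, as claimed. □

### 3.3. Following a Direction Efficiently

We run one copy of Theorem 2.1 on the disjoint union of the networks, with

$$L=\big\lceil\sqrt{\log n/\log\gamma}\,\big\rceil,\quad K=\lceil n^{1/L}\rceil,\quad\Gamma=64\gamma^2(2\gamma^2)^L,\quad q=\frac1\Gamma,\quad\zeta=\frac q{6\gamma}.$$

Then $K$, $\Gamma$ and $1/\zeta$ are all $n^{o(1)}$.

Call the state *centered* when the query of Theorem 2.1(b) returns its certificate. In that case, give each arc the weight $g_e+q\ell_e$ and its reverse the weight $-g_e+q\ell_e$. There is no negative cycle, so some $\pi^\circ$ satisfies

$$|g_e-(B^\top\pi^\circ)_e|\le q\ell_e\quad\text{for all }e.\tag{9}$$

We never compute $\pi^\circ$. By (9), every path flow satisfies

$$\big|\langle g,\Delta\rangle-\langle\pi^\circ,B\Delta\rangle\big|\le q|\Delta|.\tag{10}$$

**Roadmap of the proof for Proposition 3.3.** First we route and price a demand in time almost proportional to its support. Then we keep a routing of $b$ while the forest changes, repairing only the damage. Finally we show that either one of $O(\log n)$ such routings preserves (5), or Lemma 3.4(iii) gives a cut.

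**Step 1: routing and pricing a sparse demand.**

**Lemma 3.5.** *Let $b$ be a demand supported on a vertex set $Z$ of one network. In time $|Z|n^{o(1)}$ we can compute:*

*(i) a path flow $\Delta$, with $O(\gamma|Z|)$ edge-disjoint paths, such that $B\Delta=b$ and $|\Delta|\le\gamma^2\|b\|$;*

*(ii) if the state is centered, the values on $Z$ of a valid $\pi$ with $\langle\pi,b\rangle\ge\langle\pi^\circ,b\rangle+\|b\|/(8\gamma^2)$.*

*Proof.* Mark the listed copies of the vertices of $Z$. In each tree of $\mathcal F$, take the smallest subtree containing its marks, and split it at marked and branching vertices. This gives $O(\gamma|Z|)$ edge-disjoint paths. Dynamic trees find them by inserting the marks one at a time and locating where each new mark attaches to the part already built.

Let $\mathcal H$ have one edge for each path, joining the graph vertices at its ends and carrying its total length and signed gradient. Discard loops. By Theorem 2.1(a), $\mathcal H$ is connected and $\mathrm{dist}_{\mathcal H}\le\gamma\,\mathrm{dist}$ on $Z$. A flow in $\mathcal H$ is a path flow. So the map $Q$ of Lemma 2.2 satisfies

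$$|Q(\boldsymbol e_u-\boldsymbol e_v)|\le\gamma^2\,\mathrm{dist}(u,v)\qquad(u,v\in Z).\tag{11}$$

Take $\Delta=Qb$. Summing (11) over an optimal transport of $b_+$ to $b_-$ proves (i).

For (ii), let $\theta=1/(4\gamma^2)$, so that $q\le\theta/2$. On the edges of $\mathcal H$, let $\chi$ be the length times the sign of $\Delta$. Define $\pi=Q^\top(g+\theta\chi)$ on $Z$. By (10) and (11), $\pi-\pi^\circ$ is Lipschitz on $Z$ with constant $(q+\theta)\gamma^2\le3/8$. A real function on a subset of a metric space extends to the whole space with the same Lipschitz constant. Together with (9), this extends $\pi$ to a valid vector. Finally,

$$\langle\pi,b\rangle=\langle g,\Delta\rangle+\theta|\Delta|\ge\langle\pi^\circ,b\rangle+(\theta-q)|\Delta|\ge\langle\pi^\circ,b\rangle+\tfrac\theta2\|b\|.\qquad\square$$

**Step 2: keeping a routing while the forest changes.** We treat an update of an arc as cutting and relinking all its copies. Thus a forest edge keeps its length and gradient throughout its life.

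**Lemma 3.6.** *Fix a demand $b$ on $T$ terminals of one network, and a scale $h>0$. There is a structure, called a **router**, that stores a path flow $\Delta$ in which each forest edge lies on at most $L$ paths. On each request it does one of the following:*

- *it ensures $B\Delta=b$ and $|\Delta|\le\Gamma h$, and reports $\langle g,\Delta\rangle$ and $\langle c,\Delta\rangle$; or*
- *it fails, in which case $\|b\|>32\gamma^2h$.*

*Up to and including its first failure, its total time is $n^{o(1)}$ times the sum of $T$, the number of requests, and the number of forest cuts in this network.*

*Proof.* We store $\Delta=\Delta_1+\dots+\Delta_L$, where the paths within each level are edge-disjoint and label their edges. When a forest edge is cut, each path through it is replaced by its two remaining pieces, with the same coefficient. Call this a *drop*. A cut causes at most $L$ drops. A drop changes $B\Delta$ at no more than two vertices and does not increase the length of any level.

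To *build* level $j$, discard levels $j,\dots,L$. Then obtain $\Delta_j$ from Lemma 3.5(i), applied to

$$b^{(j)}=b-B(\Delta_1+\dots+\Delta_{j-1}).$$

For each $j$, keep the list of drops in levels $1,\dots,j$ since one of these levels was last built, and let $n_j$ be its size. Right after that build, levels $1,\dots,j$ routed $b$. So the list determines $b^{(j+1)}$, which has at most $2n_j$ nonzero entries.

The first request builds level $1$. A later request builds the smallest level $j$ with $n_j\ge K^{L-j}$. If there is no such level, then $n_L=0$ and nothing needs repair. In every case $B\Delta=b$ afterwards.

Consider a later build of level $j$. Its demand has at most $2K^{L-j+1}$ nonzero entries: for $j>1$ by the minimality of $j$, and for $j=1$ because $T\le K^L$. Charge the build to the at least $K^{L-j}$ drops on list $j$, which is now emptied. Each drop pays $Kn^{o(1)}$ at most once per list. Discarding a path is charged to its creation, and the two inner products are updated path by path. This proves the time bound.

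Put $a=32\gamma^2h$. The router fails when a newly built level has $|\Delta_j|>(2\gamma^2)^ja$. Without a failure, $|\Delta|\le2(2\gamma^2)^La=\Gamma h$. Suppose now that $\|b\|\le a$ at the time of a build. Then

$$\|b^{(j)}\|\le a+\sum_{i=1}^{j-1}(2\gamma^2)^ia\le2(2\gamma^2)^{j-1}a.$$

Hence $|\Delta_j|\le\gamma^2\|b^{(j)}\|\le(2\gamma^2)^ja$, and the build does not fail. □

**Step 3: moving or cutting.** By Lemma 3.4(i), $\|b\|\le n^{O(1)}$. Choose $J=O(\log n)$ so that $2^{J-1}$ exceeds this bound. In each round, each network has one router for each scale $h=1,2,4,\dots,2^{J-1}$. In a centered state it runs the following procedure.

> **Select.** Request the routers in decreasing order of scale. Stop at the first one with $\langle g,\Delta\rangle\le P-h$, and select it. If a router fails before this happens, or if no router qualifies, output the vector $\pi$ of Lemma 3.5(ii), with $Z$ the set of terminals.

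**Lemma 3.7.** *A selected path flow satisfies $\langle g,\Delta\rangle\le P-q|\Delta|$. An output vector satisfies $\langle\pi,b\rangle\ge P-2$.*

*Proof.* The first claim follows from $q|\Delta|\le h$. If the router of scale $h$ succeeds but is not selected, then (10) gives $\langle\pi^\circ,b\rangle>P-2h$. For $h=1$ this proves the second claim when no router qualifies.

Suppose instead that scale $h$ fails. It is not the largest scale, so scale $2h$ was just passed over, and $\langle\pi^\circ,b\rangle>P-4h$. Since $\|b\|>32\gamma^2h$, Lemma 3.5(ii) gives $\langle\pi,b\rangle>P$. □

Paths can be long, so the flow must be stored implicitly. Let $\eta=\zeta/(\gamma(JL+3))$. The value $x_e$ is the sum of a register at $e$, the flows stored on the copies of $e$, and the amounts that router paths have carried but not yet *posted* to the forest. We use three rules.

- **Posting.** Each router has a timer that runs while it is selected, so the unposted amount of each path is known. This amount is added along the path when its absolute value times the path length reaches $\eta$. It is also added before the path is split or discarded.
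- **Counters.** Each forest edge counts its length times the total absolute flow added to it. When the edge is cut, its flow and counter are added to the register and counter of its arc.
- **Refreshing.** When the counter of an arc, or of one of its copies, reaches $\eta$, we cut all copies of the arc. Its register then equals $x_e$. We set $\bar x_e=x_e$, clear its counter, and update Theorem 2.1.

At the start of an epoch we make the flow of that network explicit, add the circulation, and refresh all its arcs. A network is *touched* if a round or one of its epochs has begun, or one of its forest edges has been cut, since its last Select. Algorithm 1 assembles the stage.

---

**Algorithm 1** One stage

**Input:** $y\in Y$, flows of cost at most $H$, and $r$.

Start an epoch in every network. For each $z$ proposed by Lemma 2.3:

1. If $z\notin Y$, answer with the oracle of $Y$ and take the next proposal. Otherwise compute all $b_t$ and replace all routers by new ones.
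2. Replace every epoch that has ended, and perform all refreshes that are due. Query Theorem 2.1(b). If it returns $\Delta$, restrict $\Delta$ to a network on which its ratio is smallest, add it to $x$ scaled to length $\eta$, and repeat line 2.
3. Run Select on every touched network. If network $t$ outputs $\pi$, answer with the direction $-A_t^\top\pi$ and take the next proposal.
4. Run the clock. Move $y$ with velocity $z-y_0$, and each $x_t$ with the velocity of its selected path flow. Stop when a posting is due, an epoch ends, or the clock reaches $1/100$. In the last case **return** $y$ and the flows. Otherwise make the due postings and go to line 2.

When the proposals are exhausted, **return** "$\mathrm{OPT}\ge R-r/2$".

---

*Proof of Proposition 3.3.* **The invariants.** The flow moves only when no refresh is due. At such a time, $\ell_e|x_e-\bar x_e|$ receives at most $\eta$ from the register, $\gamma\eta$ from the copies, $\gamma JL\eta$ from unposted amounts, and $\eta$ from a step of line 2 in progress. The sum is at most $\zeta$, which proves (4).

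By (6), the derivative of $\Phi$ along a path flow $\Delta$ is at most $\langle g,\Delta\rangle+3\zeta|\Delta|$. Recall that $q/\gamma=6\zeta$. In line 2 the derivative is therefore at most $-3\zeta|\Delta|$. In line 4 it is at most $P-3\zeta|\Delta|$, by Lemma 3.7. That lemma still applies to an untouched network, because its $P$, its gradients and its selected path flow have not changed. Integrating gives (5). Lemma 3.4(i) then keeps all lengths and gradients in the range required by Theorem 2.1.

**Correctness.** Every move preserves $B_tx_t=d_t+A_ty$ and $x_t>0$. If line 4 returns, Lemma 3.4(ii) gives the claimed value.

Otherwise let $\mathcal K=\{y'\in Y:\max_tf_t(y')\le R\}$. By Lemmas 3.7 and 3.4(iii), each answer defines a half-space through $z$ that contains $\mathcal K$. (If $A_t^\top\pi=0$, those lemmas show that $\mathcal K$ is empty, and we stop at once.) Suppose $\mathrm{OPT}<R-r/2$, with minimizer $y^*$. By convexity, $\mathcal K$ contains $(1-\alpha)y^*+\alpha Y$ for $\alpha=r/(2H_0)$. So it contains a ball of radius $n^{-O(1)}$. We run Lemma 2.3 with $Y$ scaled into the unit ball and with $\rho=n^{-O(1)}$ below the scaled radius. The center of the ball then contradicts that lemma.

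**Time.** There are $\tilde O(k)$ rounds. By Lemma 3.4(i), the total length moved, over all networks and epochs, is $En^{o(1)}$; a step that ends an epoch adds at most $\eta$ to it.

Each step of line 2 and each due posting accounts for length $\eta$. The counters receive no more than the total length moved, and each refresh triggered by a counter clears at least $\eta$. So there are $En^{o(1)}$ events of these three kinds. Starting epochs adds $\tilde O(E)$ refreshes. By Theorem 2.1, the forest changes $n^{1+o(1)}$ times.

Select is called once per network per round, and otherwise at most once per cut or epoch. There are at most $s$ terminals in total, and $N\le s$. By Lemmas 3.5 and 3.6, all routers and outputs therefore cost $(E+ks)n^{o(1)}$. This includes the postings made when paths are split or discarded.

Timers and costs are linear in the clock between events, so priority queues find the next event of line 4 in time $\tilde O(1)$. Forming all $b_t$ and the answer costs $O(s+k)$ per round. Lemma 2.3 and the oracle of $Y$ cost $\tilde O(k^3+k\cdot\mathrm{SO})$. □

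## 4. Applications

**(1) Ball centers and barycenters.**

**Corollary 4.1.** *Let $n=m\sum_t(m_t+m)$ and $\varepsilon\ge n^{-O(1)}$. A center and couplings within $\varepsilon$ of the optimum of (3) can be found in deterministic time $n^{1+o(1)}+\tilde O(m^3)$. The same holds for fixed-support WB.*

*Proof.* Network $t$ has an arc of cost $1+D^{(t)}_{ij}$ from each center point $i$ to each atom $j$. It also has a hub, joined to every vertex in both directions at cost $1$. The center points supply $\boldsymbol w$ and the atoms consume $\boldsymbol a^{(t)}$. Let $y$ be the first $m-1$ coordinates of $\boldsymbol w$. Then $Y$ is a simplex, $k=m-1$ and $s=2N(m-1)$.

A path from a center point to an atom is either a direct arc or costs at least $2$. Decompose a flow into paths and cycles, in near-linear time with dynamic trees. Discard the cycles and replace each path by the direct arc. This gives a coupling at no greater cost. So $f_t$ is one plus the transport cost, and Theorem 3.1 applies.

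For WB with weights $\omega_t\le1$, use the costs $1+\omega_tD^{(t)}_{ij}$ and identify all the hubs. The result is a single network whose cost is the sum of the $N$ costs. □

Identifying hubs only within groups solves the socially fair version in the same time. There one minimizes the largest weighted sum over disjoint groups of distributions.

*Remark* 4.2. For arbitrary cost matrices, the term $m\sum_tm_t$ is needed even to approximate the value of (3). Take $0/1$ matrices and uniform $\boldsymbol a^{(t)}$. The optimum is $1$ if some matrix has no zero, and at most $1-1/n$ otherwise. An adversary who answers $1$ on every entry of a matrix except the last one read forces a deterministic algorithm to read all entries. So Corollary 4.1 is optimal up to $n^{o(1)}$ whenever $\sum_tm_t\ge\max\{Nm,m^2\}$.

**(2) Graph metrics.** Suppose the distributions live on a connected undirected graph with $E_0$ edges and lengths in $[1,E_0^{O(1)}]$. Let $p=1$, and let the center be supported on $m$ given vertices. Then $W_1$ is the cost of a flow in the graph itself. Theorem 3.1 gives time $(N(E_0+m^2))^{1+o(1)}+\tilde O(m^3)$, without forming the distance matrices. On a sparse graph with $E_0\ge m^2$ and inputs of full support, this is smaller than the size of the LP (3) by a factor of about $m$.

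**(3) Flows with side constraints.** A *network column* has at most one entry $+1$, at most one entry $-1$, and no other nonzero entries.

**Corollary 4.3.** *Consider a feasible LP $\min\{\langle c,x\rangle:Ux=d,\ 0\le x\le u\}$ with at most $n$ rows, columns and nonzeros, data of magnitude $n^{O(1)}$, and $u\ge1$. Suppose all but $k\ge 1$ columns of $U$ are network columns, and these $k$ columns have $s$ nonzeros in total. For $\varepsilon\ge n^{-O(1)}$, we can find $0\le x\le u$ with $\|Ux-d\|_\infty\le\varepsilon$ and objective at most the optimum plus $\varepsilon$, in deterministic time $(n+ks)n^{o(1)}+\tilde O(k^3)$.*

*Proof.* Let $y$ be the $k$ exceptional variables, and let $Y$ be their box. Move the cost of each $y_j$ to a new variable $x'_j$ with the same bounds, tied to it by the row $x'_j-y_j=0$. Append the negated sum of all rows. The variables other than $y$ are now arcs of a capacitated network. Its demand is affine in $y$, with $O(s)$ nonzero coefficients.

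Replace each arc $e=(v,w)$ by a new vertex of supply $u_e$, with an arc of cost $c_e$ to $w$ and an arc of cost $0$ to $v$. Lower the supply of $v$ by $u_e$. The two new arcs carry $x_e$ and $u_e-x_e$, so capacities are no longer needed. Add a constant $C_1=n^{O(1)}$ to all costs to make them at least $1$. This adds $C_1\sum_eu_e$ to the objective. Finally, add a hub joined to all vertices in both directions at cost $C_2$.

Apply Theorem 3.1 with accuracy $\varepsilon/2$. The returned cost is at most the LP optimum plus $C_1\sum_eu_e+\varepsilon/2$, a polynomial bound that does not depend on $C_2$. So the hub carries flow $n^{O(1)}/C_2$. Delete the hub, and let $x_e$ be the flow to $w$, truncated at $u_e$. The further errors in the constraints and the objective are $n^{O(1)}/C_2$. A large enough polynomial $C_2$ makes them at most $\varepsilon/2$. □

For example, impose $k$ arbitrary linear constraints on $k$ arcs of a minimum cost flow problem. Slack variables are network columns, and $s=O(k^2)$. The time is then $(n+k^3)n^{o(1)}$, which is almost linear for $k\le n^{1/3}$. The corollary likewise covers multi-commodity flows in which few arcs have a shared capacity, and two-stage programs with network recourse.

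## 5. Conclusion

Finding a Wasserstein ball center costs about as much as evaluating one, plus the bookkeeping of a cutting plane method. The same is true of any family of flow problems coupled by shared variables. Two questions remain. Can the terms $ks$ and $k^3$, which dominate when the networks are small, be reduced? And can Theorem 2.1 be replaced by a structure simple enough to use in practice?

## References

- Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- Awerbuch, B., Berger, B., Cowen, L., and Peleg, D. Near-linear time construction of sparse neighborhood covers. *SIAM J. Comput.*, 1998.
- Ben-Ameur, W. and Neto, J. Acceleration of cutting-plane and column generation algorithms. *Networks*, 2007.
- Benders, J. F. Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.*, 1962.
- van den Brand, J. and Zhang, D. Faster high accuracy multi-commodity flow from single-commodity techniques. *FOCS*, 2023.
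- Bubeck, S. and Lee, Y. T. Black-box optimization with a politician. *ICML*, 2016.
- Cesa-Bianchi, N., Conconi, A., and Gentile, C. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., and Probst Gutenberg, M. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024.
- Ding, M., Kyng, R., and Zhang, P. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*, 2022.
- Dvinskikh, D. and Tiapkin, D. Improved complexity bounds in Wasserstein barycenter problem. *AISTATS*, 2021.
- Ge, D., Wang, H., Xiong, Z., and Ye, Y. Interior-point methods strike back: solving the Wasserstein barycenter problem. *NeurIPS*, 2019.
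- Jiang, H., Lee, Y. T., Song, Z., and Wong, S. C. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*, 2020.
- Jiang, S., Kapralov, M., Li, L., and Sidford, A. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.
- Lee, Y. T. and Sidford, A. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*, 2015.
- Lin, T., Ho, N., Chen, X., Cuturi, M., and Jordan, M. I. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. *NeurIPS*, 2020.
- Norton, C. H., Plotkin, S. A., and Tardos, É. Using separation algorithms in fixed dimension. *J. Algorithms*, 1992.
- Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., and Li, J. Undirected (1+ε)-shortest paths via minor-aggregates. *STOC*, 2022.
- Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
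- Vaidya, P. M. A new algorithm for minimizing convex functions over convex sets. *FOCS*, 1989.
- Wang, Y., Li, Y., Yang, Q., and Ding, H. Finding Wasserstein ball center: efficient algorithm and the applications in fairness. *ICML*, 2025.
- *Maximum flow and minimum-cost flow in near-linear time.* arXiv:2612.21496, 2026.
- *Optimal oracle complexity across all dimensions with quadratic work per iteration.* arXiv:2612.37288, 2026.

## A. Proof of Lemma 2.2

The construction follows Rozhoň et al. (2022). We use the following result of Awerbuch et al. (1998). For any radius $r$, one can deterministically find in near-linear time a family of clusters such that:

- each ball of radius $r$ lies in some cluster;
- each vertex lies in $O(\log n)$ clusters;
- each cluster has a rooted spanning tree of radius $O(r\log n)$.

Let $r_0$ be the smallest edge length and $r_i=2^ir_0$, up to the first scale above the diameter. There are $O(\log n)$ scales. At scale $0$ use singletons. At the last scale use the whole graph with a shortest path tree. At every other scale use the cover above.

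For a cluster $C$ of scale $i$, let $\psi_C(v)=\min\{1,\mathrm{dist}(v,V\setminus C)/r_i\}$. Let $\phi_C$ be $\psi_C$ divided by the sum of these functions over scale $i$. That sum is at least $1$, each $\psi_C$ is $1/r_i$-Lipschitz, and only $O(\log n)$ of them are nonzero at a vertex. Hence

$$\sum_C|\phi_C(u)-\phi_C(v)|=O(\log n)\,\mathrm{dist}(u,v)/r_i.\tag{12}$$

For intersecting clusters $C,C'$ of scales $i,i+1$, let $F_{CC'}$ be the unit flow from the root of $C$ to the root of $C'$ that follows the two trees through a fixed common vertex. Its length is $O(r_i\log n)$. Define

$$Q\boldsymbol e_v=\sum_i\sum_{C,C'}\phi_C(v)\phi_{C'}(v)F_{CC'}.$$

The demands telescope over $i$, so this is a unit flow from $v$ to the last root. By (12), each scale contributes $O(\log^2n)\,\mathrm{dist}(u,v)$ to the length of $Q(\boldsymbol e_u-\boldsymbol e_v)$.

The values $\psi_C$ come from one shortest path computation inside each cluster. Each vertex has $O(\log^3n)$ nonzero coefficients. A product with $Q$ or $Q^\top$ takes one pass over these coefficients and over the cluster trees. □

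## B. Proof of Lemma 2.3

Randomized methods with this guarantee are known (Jiang et al., 2020), and a deterministic method appears in arXiv:2612.37288. We include a short proof because our answers depend on the history of the run. It combines the dropping of slack cuts (Vaidya, 1989) with the determinant argument for the second-order perceptron (Cesa-Bianchi et al., 2005). The notation is local to this section.

Each cut has a weight $x_j>0$ and a size $t_j>0$, and is either *active* or *frozen*. Frozen weights never change. Put

$$z=\sum_jx_ja_j,\qquad M=I+\sum_{\rm active}t_j^2a_ja_j^\top,$$

$$\Psi=\tfrac12\|z\|_2^2-\sum_jx_j\langle a_j,z_j\rangle+\tfrac12\sum_{\rm active}(1-x_j/t_j)^2.$$

We propose $z$ when the active weights minimize $\Psi$ and all satisfy $x_j>t_j/2$.

On receiving $a$, give the new cut size and weight $t=(16\,a^\top M^{-1}a)^{-1/2}$. Change each old active weight by $\delta_j=-t\,t_j^2\,a_j^\top M^{-1}a$. Then $z$ changes by $tM^{-1}a$. The first-order change of $\Psi$ vanishes, because the old weights were optimal and the new cut passes through $z$. The second-order change is

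$$\tfrac12\|tM^{-1}a\|_2^2+\tfrac12\sum_j(\delta_j/t_j)^2=\tfrac12t^2a^\top M^{-1}a=\tfrac1{32}.$$

In particular $|\delta_j|\le t_j/4$, so all weights stay positive.

Next repeat two operations until we can propose again. First, freeze every active cut with $x_j\le t_j/2$; each freezing lowers $\Psi$ by at least $1/8$. Second, move the active weights straight toward the minimizer of $\Psi$, stopping early if some $x_j$ reaches $t_j/2$. By convexity this does not increase $\Psi$.

After $i$ cuts and $f$ freezings we therefore have $\Psi\le i/32-f/8$. Suppose a point $y$ as in the lemma exists. Since $\frac12\|z\|_2^2\ge\langle z,y\rangle-\frac12$, at all times

$$\Psi\ge\rho\sum_jx_j-\tfrac12.$$

It follows that $f\le i/4+4$. Applying the same bound just after each cut is added gives $t_j\le i/\rho$.

Now build $M$ by adding the currently active cuts in their order of arrival. Before cut $j$ is added, the partial matrix is at most the matrix that defined $t_j$, in the semidefinite order. So cut $j$ multiplies the determinant by at least $17/16$. Thus

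$$(17/16)^{3i/4-4}\le\det M\le(1+i^3/\rho^2)^k,$$

which gives $i=O(k\log(k/\rho))$.

Each addition or freezing changes $M$ by rank one, so $M^{-1}$ is updated in time $O(k^2)$. The minimizer of $\Psi$ is $x_j=t_j-t_j^2\langle a_j,\hat z-z_j\rangle$, where

$$M\hat z=\sum_{\rm frozen}x_ja_j+\sum_{\rm active}\big(t_j+t_j^2\langle a_j,z_j\rangle\big)a_j.$$

Computing it costs $O(k^2+ki)$, and this happens $O(i)$ times. The total is $O(k^3\log^2(k/\rho))$. □
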